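# Instance-Optimal Best-Arm Identification in Constant Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to identify the best of $n$ stochastic arms, with error probability at most $\delta$, when the learner cannot store even one bit per arm. We give an algorithm whose expected number of samples is
$$O\Big(H\big(\ln\tfrac1\delta+\mathrm{Ent}\big)+\Delta^{-2}\ln\ln\tfrac{16}{\Delta}\Big),$$
where $H$ is the sum of the inverse squared gaps, $\mathrm{Ent}$ is the gap entropy, and $\Delta$ is the smallest gap. This is the almost instance-optimal rate formulated by Chen and Li for learners with unlimited memory. The algorithm knows none of these quantities. It uses $O(\log n+\log\frac1\Delta+\log\log\frac2\delta)$ bits in expectation, that is, a constant number of words long enough to count its samples. A matching lower bound shows that this memory is optimal up to a constant factor, however many samples are allowed.

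## I. Introduction

A learner faces $n$ arms with unknown mean rewards. It pulls one arm at a time, observes a random reward, and eventually names an arm. The named arm must have the largest mean with probability at least $1-\delta$, and the number of pulls should be small. A good algorithm adapts to the instance by spending few pulls on arms that are far from the best.

The usual way to adapt is to keep statistics for every arm, or a list of the arms still in contention. This is costly when the arms form a large, implicitly indexed family, such as the configurations of a system. A learner without such records may have to reject the same poor arm many times. We ask whether this forgetting must increase the sample complexity, and show that it costs only a universal constant factor.

### A. Previous Work on Best-Arm Identification

**Unlimited memory.** Let $\Delta_i$ be the gap between the best mean and the mean of arm $i$, and let $H=\sum_i\Delta_i^{-2}$, summed over the suboptimal arms. Elimination algorithms were analyzed in [1], and lower bounds of order $H\ln(1/\delta)$ go back to [2]. The algorithms of [3], [4] use
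$$O\Big(\sum_i\Delta_i^{-2}\big(\ln\tfrac1\delta+\ln\ln\tfrac{16}{\Delta_i}\big)\Big)\tag{1}$$
samples. For two arms, the iterated logarithm cannot be avoided uniformly over instances [5].

Chen and Li [6] conjectured that only the smallest gap has to pay the iterated logarithm, and that the remaining cost is $H(\ln(1/\delta)+\mathrm{Ent})$. The gap entropy $\mathrm{Ent}$ measures how $H$ is spread over the dyadic scales of the gaps. Chen, Li and Qiao [7] attained this rate with an extra factor $\mathrm{polylog}(n,1/\delta)$ on the two-arm term. They also proved the entropy lower bound for monotone algorithms on Gaussian instances with dyadic gaps. The recent work of Yao, Zhao and Zhou [8] obtains almost instance-wise optimality by elimination. Both [7] and [8] maintain a set of active arms.

**Limited memory.** Liau, Price, Song and Yang [9] introduced bandit algorithms that use $O(1)$ words. Their goal is regret, but their exploration phase identifies the best arm. It rescans all arms whenever the precision is refined, and it takes a union bound over all tests. In its basic form, it spends on arm $i$ a number of pulls of order $\Delta_i^{-2}\log(2\Delta_i/\Delta)\log(n/(\delta\Delta))$. A faster schedule can save a doubly logarithmic factor. Recent results on regret under a bit constraint appear in [14].

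The streaming literature counts stored arms rather than bits. Assadi and Wang [10] use one stored arm and $O(n\Delta^{-2}\ln(1/\delta))$ samples when $\Delta$ is known. Jin, Huang, Tang and Xiao [11] attain (1) in several passes. Their algorithm omits eliminated arms from later passes, and the record of those arms is not charged to its memory. Instance-dependent guarantees in one pass are studied in [12], and the multi-pass problem with known $\Delta$ in [13]. To our knowledge, even (1) has not been attained with $O(1)$ words.

### B. Main Results

We develop an algorithm, Paced Search and Verification (PSV), that attains the gap-entropy rate with a constant number of words. We also prove that the order of its memory cannot be reduced. The sample bound alone is not claimed as new for unlimited memory. Our proof of it is self-contained and does not use [7] or [8].

**Algorithm design.** PSV finds a candidate with constant confidence and then verifies it, a division used by Karnin [15]. The search keeps one champion, whose budget grows with each challenger, as in [10]. Following [7], scales that consume more samples receive a larger share of the error probability. The new difficulty is to learn these shares without counting the arms at each scale. PSV reads them off the time at which each scale is first needed, and stores them in two bits per scale.

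**Analysis techniques.** Since the instance is unknown, PSV makes attempts with doubling budgets. Splitting $\delta$ among the attempts in the standard way would multiply all of $H$ by an iterated logarithm. We instead pay that factor for a single comparison per attempt. Every other way of accepting a wrong candidate is shown to have a characteristic budget $A$. Its probability at budget $B$ decays as $\min\{A/B,B/A\}$, which is summable over the attempts.

**Performance comparison.** Consider an instance with $4^{m-k}$ arms of gap $2^{-k}$ for each $k=1,\dots,m$, and constant $\delta$. The bound above for the basic algorithm of [9] is of order $H\log^2n$. PSV needs $O(H\log\log n)$ samples and $O(\log n)$ bits. If all gaps are equal, PSV needs $O(H+\Delta^{-2}\ln\ln(16/\Delta))$ samples, whereas (1) multiplies all of $H$ by the iterated logarithm.

## II. Problem Formulation

Throughout, $\log$ has base 2, $\log^+x=\max\{0,\log x\}$, and $\lesssim$ hides a universal constant.

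### A. Arms and Gaps

There are $n\ge2$ arms. Each pull of arm $i$ gives an independent reward in $[0,1]$ with mean $\mu_i$. Replacing a reward $x$ by a fresh Bernoulli($x$) variable preserves the means, so we assume that rewards are binary.

The best arm, denoted $*$, is unique. For $i\ne *$ let $\Delta_i=\mu_*-\mu_i$. Let $\Delta=\min_{i\neq *}\Delta_i$ and $H=\sum_{i\ne *}\Delta_i^{-2}$.

### B. Gap Entropy

For $k\ge1$, *class $k$* consists of the arms with $2^{-k}<\Delta_i\le2^{-k+1}$. Let $n_k$ be its size and $H_k$ its contribution to $H$. For $\delta\in(0,1/2]$, define
$$\mathrm{Ent}=\sum_{k:\,n_k>0}\frac{H_k}{H}\ln\frac{H}{H_k},\qquad
\Gamma=H\Big(\ln\frac1\delta+\mathrm{Ent}\Big)+\Delta^{-2}\ln\ln\frac{16}{\Delta}.$$

### C. Policies and Performance Measures

A policy knows $n$ and $\delta$, and its state is a binary string. In a terminal state it outputs an arm determined by that state. In any other state it chooses an arm, observes the reward, and moves to a new state. It may use fresh randomness, but it has no clock and no other access to the past.

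A policy is *$\delta$-correct* if, on every instance, it halts almost surely and outputs $*$ with probability at least $1-\delta$. We write $T$ for the number of pulls and $M$ for the largest state length during the run. For PSV, the bound on $M$ also covers the workspace used between pulls.

## III. The Paced Search and Verification Algorithm

### A. The Basic Structure

All samples are drawn through one primitive.

> **Test$(b,i,k,L)$.** Pull each of the arms $b$ and $i$ exactly $8\cdot4^kL$ times. Arm $b$ *wins* if its average reward exceeds that of $i$ by at least $\frac32\cdot2^{-k}$.

We call $k$ the *level* of the test, the integer $L$ its *confidence*, and $4^kL$ its *charge*. A test makes 16 pulls per unit of charge. A *duel* of $b$ against $i$ runs tests at levels $k=1,2,\dots$ until $b$ wins or the algorithm interrupts it.

Let $N$ be the power of two with $3n\le N<6n$, and let $\lambda=\lceil\log(8/\delta)\rceil$. PSV makes attempts $j=1,2,\dots$ until one of them outputs an arm. Attempt $j$ has budget $B=B_j=N2^j$ and consists of two stages.

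- In the *search*, a champion duels random challengers and earns an allowance of $2^j$ per duel. A challenger that it cannot afford to defeat replaces it. The first champion to win $N$ duels becomes the candidate.
- In the *verification*, the candidate duels every other arm. It then repeats its longest duel with fresh samples.

### B. Confidence Design

Each champion owns a table $L_1,L_2,\dots$, initially empty. Entry $L_k$ is created when the champion first needs level $k$, and is never changed. If this happens in its $t$-th duel, then
$$L_k=\min\big\{L_{k-1}+1,\ \ j+\lceil\log t\rceil-2k\big\},\qquad L_0=+\infty.\tag{2}$$
The candidate keeps its table during verification, where missing entries are created with $t=N$. Level $k$ is *admissible* if
$$\sum_{\ell=1}^k2^{-L_\ell}\le\frac1{16}.\tag{3}$$

The second term in (2) treats $1/t$ as an estimate of how often level $k$ is needed. Thus $2^{-L_k}$ estimates the fraction of the allowance spent at that level. The first term makes consecutive entries close, which allows the table to be compressed.

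**Algorithm 1: Search in attempt $j$**

1. Set $b=1$, $t=0$, $Q=0$, and start an empty table.
2. Repeat the following $2N$ times.
   - Increase $t$ by one and draw $i$ uniformly from the arms other than $b$.
   - For $k=1,2,\dots$:
     - Create $L_k$ if it is missing.
     - If $k$ is inadmissible or $Q+4^kL_k>t2^j$, set $b=i$, $t=0$, $Q=0$, erase the table, and end the duel.
     - Otherwise add $4^kL_k$ to $Q$ and run Test$(b,i,k,L_k)$. End the duel if $b$ wins.
   - If $t=N$, go to Algorithm 2 with $b$ and its table.
3. Abandon the attempt.

**Algorithm 2: Verification of $b$ in attempt $j$**

The attempt is abandoned as soon as the next test would bring the total charge of this stage above $B$.

1. *Sweep.* Set $S=0$. For each $i\ne b$ in index order, do the following for $k=1,2,\dots$ until $b$ wins.
   - Create $L_k$ if it is missing. Abandon the attempt if $k$ is inadmissible.
   - Add $4^k$ to $S$ and run Test$\big(b,i,k,\ L_k+\lambda+\lceil\log^+(B/S)\rceil\big)$.

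   Keep the largest level $K$ played in the sweep, and one arm $i^\circ$ whose duel reached it.
2. *Confirmation.* For $k=1,\dots,K+1$, run
$$\text{Test}\big(b,i^\circ,k,\ \lambda+2\lceil\log(j+1)\rceil+2\lceil\log(k+1)\rceil\big).$$
Output $b$ as soon as it wins. If it wins none of these tests, abandon the attempt.

## IV. Analysis of Error Probability, Sample Complexity and Memory

We begin with the behavior of a single duel. Define its *natural level* by
$$\kappa(b,i)=\min\{k\ge1:2^{-k}<\mu_b-\mu_i\},$$
with $\kappa(b,i)=\infty$ if $\mu_i\ge\mu_b$. In particular, $\kappa(*,i)$ is the class of $i$. A test is *erroneous* if $k<\kappa(b,i)$ and $b$ wins, or if $k>\kappa(b,i)$ and $b$ does not win. We call the first kind of error an *early win*.

**Lemma 1.** *Without changing the law of the algorithm, one can attach independent uniform variables $U_1,U_2,\dots$ on $[0,1]$ to every duel, independently across duels, so that the following hold.*

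*(a) A test of level $k$ and confidence $L$ is erroneous only if $U_k\le2^{-L}$.*

*(b) Given the past and the challenger, a duel in the search or the sweep ends in an early win with probability at most $1/16$.*

*(c) If the natural level $\kappa$ is finite, the duel never needs a level above $D=\min\{k>\kappa:U_k>1/16\}$. Moreover,*
$$4^k\,\mathbb P(D\ge k)\le16\cdot4^{\kappa-|k-\kappa|},\qquad \mathbb E\sum_{k=1}^D4^k\le7\cdot4^\kappa.\tag{4}$$

The proof is in Appendix A.

### A. Error Probability

**Theorem 1.** *On every instance, PSV outputs a suboptimal arm with probability at most $\delta$.*

*Proof.* The full proof is in Appendix B. Early wins in the confirmation have summable probabilities. In their absence, the longest duel of the sweep involves an arm whose natural level is at most $K+1$. We fix the set of such arms and show that a wrong output is unlikely unless $B$ is comparable to the cost of defeating that set. ∎

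### B. Sample Complexity and Memory

Let $M^*=\log n+\log(1/\Delta)+\log\log(2/\delta)$.

**Theorem 2.** *There is a universal constant $c$ such that, on every instance, PSV satisfies*
$$\mathbb E[T]\le c\,\Gamma,\qquad \mathbb P\big(M>c(M^*+x)\big)\le4^{-x}\quad(x=0,1,2,\dots).$$
*Moreover, PSV is $\delta$-correct and $\mathbb E[M]=O(M^*)$.*

*Proof.* The full proof is in Appendix C. Once $B$ exceeds a large multiple of $\Gamma$, the best arm is likely to become champion. Its charges are then dominated by an i.i.d. sequence whose mean is a small fraction of the allowance, so it keeps its place and passes verification. Each such attempt succeeds with probability at least $3/4$. ∎

### C. Order Optimality

Lower bounds for the three terms of $\Gamma$ were recalled in Section I-A. The next theorem concerns memory and places no restriction on the number of pulls.

**Theorem 3.** *Let $\delta\le1/8$, and fix a Bernoulli instance with means in $[1/4,3/4]$. Suppose that a $\delta$-correct policy satisfies $\mathbb P(M\le s)\ge1/2$ on every relabeling of this instance. Then*
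$$2^{s+1}\ge\max\Big\{n,\ \frac{1}{8\Delta}\ln\frac1{4\delta}\Big\}.$$

*Proof.* Distinct outputs require distinct states. In addition, each state can contribute only $O(\Delta)$ to the log-likelihood ratio of an output under two nearby instances. This is the principle behind the finite-memory bound of Hellman and Cover [16]. Appendix D gives a direct proof. ∎

Taking logarithms gives $s\ge M^*/2-O(1)$. By Markov's inequality, every $\delta$-correct policy therefore has $\mathbb E[M]\ge M^*/4-O(1)$ on some relabeling.

## V. Extensions and Discussions

### A. Gaussian Rewards

The gap-entropy conjecture is usually stated for unit-variance Gaussian rewards with means in $[0,1]$. Theorems 1 and 2 hold in that model too.

Replace each reward $X$ by $\mathbb 1[X\ge1/2]$. The standard normal density lies in $[1/3,1/2]$ on $[-1/2,1/2]$, so every gap is multiplied by a factor in $[1/3,1/2]$. Hence $H$ grows by a factor of at most 9, and each arm moves up by one or two classes. By Gibbs' inequality,
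$$H\cdot\mathrm{Ent}=\min_p\sum_{i\ne *}\Delta_i^{-2}\ln\frac1{p(\text{class of }i)},$$
where $p$ ranges over distributions on the classes. Splitting each $p(k)$ equally between $k+1$ and $k+2$ shows that the new value of $H\cdot\mathrm{Ent}$ is at most $9H(\mathrm{Ent}+\ln2)$. Thus $\Gamma$ grows by at most a constant factor.

### B. Access to the Arms

As in [9], PSV may pull any arm by its index. On a cyclic stream of arms it can skip to the required index without taking samples, but this may take many passes. We do not claim an optimal number of passes.

## VI. Conclusion

The gap-entropy sample complexity and the smallest possible order of memory can be achieved by one algorithm. No record of eliminated arms is needed. A champion, a few counters and two bits per scale suffice. It remains open whether the same guarantees are possible with $O(\log(2/\Delta))$ passes over an adversarially ordered stream.

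## Appendix A: Proof of Lemma 1

A test averages $m=8\cdot4^kL$ independent differences in $[-1,1]$ with mean $d=\mu_b-\mu_i$. If $k<\kappa$ then $d\le2^{-k}$, and if $k>\kappa$ then $d>2\cdot2^{-k}$. In either case an error requires a one-sided deviation of at least $2^{-k}/2$. By Hoeffding's inequality, its conditional probability given the past is at most $\exp(-m4^{-k}/8)\le2^{-L}$.

The algorithm's decisions depend on rewards only through the outcomes of tests. We may therefore generate each outcome from $U_k$, declaring an error exactly when $U_k$ is at most the conditional error probability. At level $\kappa$ we generate the outcome from $U_\kappa$ with its correct law. This proves (a).

The table entries that a duel would use are determined by the state at its start. In the search and the sweep, only admissible levels are played, each with confidence at least $L_k$. A union bound and (3) give (b).

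Every test that is played has confidence at least 4. By (a), $b$ wins at level $D$ if the duel gets that far. For $k>\kappa$ we have $\mathbb P(D\ge k)=16^{-(k-\kappa-1)}$, which gives the first part of (4) for these $k$. For $k\le\kappa$ it is immediate. Summing over $k$ gives $\mathbb E\sum_{k\le D}4^k\le(\frac43+\frac{16}3)4^\kappa\le7\cdot4^\kappa$. ∎

## Appendix B: Proof of Theorem 1

Let $\varepsilon=2^{-\lambda}\le\delta/8$. The probability of an early win in any confirmation is at most
$$\varepsilon\sum_{j\ge1}\sum_{k\ge1}(j+1)^{-2}(k+1)^{-2}\le\varepsilon.\tag{5}$$

**Types of wrong output.** Suppose that attempt $j$ outputs $b\ne *$ without an early win in the confirmation. Write $\kappa_i=\kappa(b,i)$, and set
$$R=\{i\ne b:\kappa_i\le K+1\},\qquad F=\{i\ne b:\kappa_i>K+1\},\qquad r=|F|.$$
Then $i^\circ\in R$, and every arm of $F$ was defeated by an early win in the sweep. We say that this output has *type* $(b,r)$.

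For fixed $b$, the possible sets $F$ are nested. Hence the type determines $F$, $R$, and the positive number
$$A=\sum_{i\in R}4^{\kappa_i}.$$
In particular, $A$ does not depend on $j$.

The set $F$ contains every arm other than $b$ with mean at least $\mu_b$. So $*\in F$, and $b$ is among the first $r+1$ arms in a fixed ordering by decreasing mean. For each $r\ge1$ there are therefore at most $r$ possible types.

**Probability of one type in one attempt.** Fix a type $(b,r)$ and an attempt with budget $B$. Condition on any history in which the search of this attempt returns $b$. All table entries, including those not yet created, are now determined.

Let $U_{i,k}$ and $D_i$ be the variables of Lemma 1 for the sweep duel against $i$. Define
$$V_i=\min\{2^{L_k}U_{i,k}:\ k\text{ admissible}\},\qquad Z_R=\sum_{i\in R}\sum_{k\le D_i}4^k.$$
Variables belonging to different arms are independent. By (3) and (4),
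$$\mathbb P(V_i\le x)\le x/16,\qquad \mathbb E Z_R\le7A.$$

Whenever a sweep test is played, $S$ is at most the total charge, so $S\le B$. By Lemma 1(a), an early win against $i$ implies $V_i\le\varepsilon S/B\le\varepsilon$, where $S$ is taken at the time of the win.

On an output of type $(b,r)$, no sweep duel goes beyond the level reached by $i^\circ\in R$. Hence $S\le(r+1)Z_R$ throughout the sweep. The output thus requires both
$$V_i\le\varepsilon\ \ \text{for all }i\in F\setminus\{*\},\qquad V_*\le\varepsilon(r+1)Z_R/B.$$
By independence, its probability is at most
$$7(r+1)\Big(\frac\varepsilon{16}\Big)^r\frac AB.\tag{6}$$

When $A\ge2B$ we use a second bound. The output requires $4^{\kappa_i}\le4^{K+1}\le4B$ for every $i\in R$. We may therefore assume $4^{\kappa_i}\le4B$ on $R$, since otherwise the probability is zero.

An arm $i\in R$ with $V_i>\varepsilon$ is not defeated early, so it adds at least $4^{\kappa_i}$ to $S$. Since $S\le B$, the output requires
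$$W:=\sum_{i\in R}4^{\kappa_i}\,\mathbb 1[V_i\le\varepsilon]\ \ge\ A-B\ \ge\ A/2.$$
We have $\mathbb EW\le A/16$ and $\operatorname{Var}W\le AB/4$. Chebyshev's inequality gives $\mathbb P(W\ge A/2)\le4B/A$. The output also requires $V_i\le\varepsilon$ for all $i\in F$, which is independent of $W$. Its probability is therefore at most
$$4\Big(\frac\varepsilon{16}\Big)^r\frac BA.\tag{7}$$

**Summation.** Bounds (6) and (7) hold for every history on which we conditioned, so they also bound the unconditional probabilities. Since the budgets double,
$$\sum_{j:\,B_j>A/2}\frac A{B_j}\le4,\qquad\sum_{j:\,B_j\le A/2}\frac{B_j}A\le1.$$
An output of type $(b,r)$ thus occurs in some attempt with probability at most $(28r+32)(\varepsilon/16)^r$. Adding (5) and summing over types, the error probability is at most
$$\varepsilon+\varepsilon\sum_{r\ge1}\frac{r(28r+32)}{16^r}\le6\varepsilon\le\delta.\qquad∎$$

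## Appendix C: Proof of Theorem 2

We first prove the following claim.

> There is a universal constant $c_0$ such that any attempt with $B\ge c_0\Gamma$ outputs $*$ with probability at least $3/4$.

Below, $o(1)$ denotes a quantity that tends to zero as $c_0\to\infty$, uniformly over the instance, $\delta$, and all $B\ge c_0\Gamma$. The index $\ell$ ranges over the nonempty classes. Put
$$u_\ell=\frac{n_\ell4^\ell}{(n-1)2^j},\qquad\Psi=\sum_\ell u_\ell\ln\frac e{u_\ell}.$$
We have $H_\ell\le n_\ell4^\ell\le4H_\ell$ and $n-1\le N\le12(n-1)$. Hence $H_\ell/B\le u_\ell\le48H_\ell/B$. For large $c_0$ every $u_\ell$ is at most 1, and
$$\Psi\le\frac{48H}B\Big(\mathrm{Ent}+\ln\frac{eB}H\Big)=o(1).\tag{8}$$

**Step 1: The best arm becomes champion.** If $*$ is not the initial champion, it is drawn within the first $N$ duels except with probability at most $(1-\frac1{n-1})^N\le e^{-3}<1/16$. In that case no candidate is selected before its first draw. A win against $*$ is always early. By Lemma 1(b), $*$ therefore becomes champion in that duel except with probability at most $1/16$.

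Condition on $*$ being the initial champion or becoming champion in this way. At least $N$ duels remain. Generate in advance an infinite i.i.d. sequence of challengers and uniform variables for its reign. Let $\kappa_s$ and $D_s$ be the natural level and the variable of Lemma 1(c) for duel $s$.

Also generate the variables $D_i'$ for a sweep with candidate $*$, and set
$$Z=\sum_{i\ne *}\sum_{k\le D_i'}4^k.$$
By (4), $\mathbb EZ\le28H$.

**Step 2: The table entries are not too large.** Let
$$t_\ell=\Big\lceil\frac{n-1}{n_\ell u_\ell}\Big\rceil,\qquad\Lambda_\ell=\log\frac4{u_\ell^2}.$$
Call class $\ell$ *missed* if $t_\ell\le N$ and $*$ wins its first $t_\ell$ duels without creating $L_\ell$.

In each duel the challenger has class $\ell$ with probability $n_\ell/(n-1)$. Defeating such a challenger below level $\ell$ is an early win. By Lemma 1(b), class $\ell$ is missed with probability at most
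$$\Big(1-\frac{15}{16}\cdot\frac{n_\ell}{n-1}\Big)^{t_\ell}\le e^{-15/(16u_\ell)}\le u_\ell.$$
By (8), some class is missed with probability $o(1)$.

Suppose that no class is missed. Any entry $L_k$ with $k\le\ell$ that is created in this reign or its verification is then created with $t\le t_\ell$. Since $t_\ell\le2(n-1)/(n_\ell u_\ell)$, the second term of (2) gives $L_k\le\Lambda_\ell+2(\ell-k)$. For $k>\ell$, the first term of (2) gives $L_k\le L_\ell+(k-\ell)$. Thus every entry created satisfies
$$L_k\le\Lambda_\ell+2|k-\ell|\qquad\text{for every nonempty class }\ell.\tag{9}$$

**Step 3: The allowance suffices.** Define the nonnegative i.i.d. variables
$$X_s=\sum_{k\le D_s}4^k\big(\Lambda_{\kappa_s}+2|k-\kappa_s|\big).$$
When (9) holds, $X_s$ bounds the total charge requested in duel $s$. By (4) and $\Lambda_\ell\ge2$,
$$\mathbb EX_1\lesssim\sum_\ell\frac{n_\ell}{n-1}4^\ell\Lambda_\ell\lesssim2^j\Psi.\tag{10}$$
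The averages $(X_1+\dots+X_t)/t$ form a nonnegative reverse martingale. Doob's maximal inequality gives
$$\mathbb P\big(X_1+\dots+X_t>t2^j\text{ for some }t\big)\le\mathbb EX_1/2^j=o(1).$$

**Step 4: Every needed level is admissible.** If $L_k$ is created with parameter $t$, put $y_k=4^k/(t2^j)$. Rule (2) gives $2^{-L_k}\le\frac12\,2^{-L_{k-1}}+y_k$. Summing over the entries created yields
$$\sum_k2^{-L_k}\le2\sum_ky_k.\tag{11}$$

Entries created in the sweep have $y_k=4^k/B$, so together they contribute at most $Z/B$ to $\sum_ky_k$. An entry created in the search has $t\ge\sigma_k:=\min\{s:D_s\ge k\}$. Define
$$Y=\sum_{k\ge1}\min\Big\{1,\frac{4^k}{\sigma_k2^j}\Big\}.$$
If $Y\le1/64$ and $Z\le B/64$, then no term of $Y$ is truncated, and (11) implies (3) for every level needed.

To bound $\mathbb EY$, let $v_k=4^k\,\mathbb P(D_1\ge k)/2^j$. Since $\mathbb P(\sigma_k<x)\le x\,\mathbb P(D_1\ge k)$, the $k$-th term of $Y$ has expectation at most $\varphi(v_k)$, where
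$$\varphi(v)=\int_0^1\min\{1,v/y\}\,dy\ \le\ v\big(1+\max\{0,\ln(1/v)\}\big).$$
The function $\varphi$ is nondecreasing and subadditive. By (4), $v_k\le\sum_\ell16\cdot4^{-|k-\ell|}u_\ell$. Hence
$$\mathbb EY\le\sum_\ell\sum_k16\cdot4^{-|k-\ell|}u_\ell\Big(\ln\frac e{u_\ell}+|k-\ell|\ln4\Big)\lesssim\Psi.$$
By Markov's inequality, $Y\le1/64$ and $Z\le B/64$ both hold with probability $1-o(1)$.

Steps 2–4 show that, with probability $1-o(1)$, arm $*$ wins $N$ duels, becomes the candidate, and meets no inadmissible level in the sweep.

**Step 5: The sweep costs at most $B/2$.** The function $\log^+(B/s)$ is nonincreasing in $s$, and $S$ includes the current increment $4^k$. Summing over the tests requested in the sweep gives
$$\sum4^k\log^+\frac BS\le\int_0^Z\log^+\frac Bs\,ds\le\int_0^Z2\sqrt{B/s}\,ds=4\sqrt{BZ}.$$
Define $X_i'$ like $X_s$, using the sweep duel against $i$. When (9) holds, the charge requested in the sweep is at most
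$$\sum_{i\ne *}X_i'+(\lambda+1)Z+4\sqrt{BZ}.$$
The first sum has expectation $(n-1)\mathbb EX_1$. By (10) and Jensen's inequality, the whole expression has expectation
$$O\big(B\Psi+\lambda H+\sqrt{BH}\big)=o(1)\cdot B.$$
It therefore exceeds $B/2$ with probability $o(1)$.

**Step 6: The confirmation succeeds.** Let $\bar\kappa\le1+\log(1/\Delta)$ be the largest nonempty class, and fix an arm of that class. It is defeated early in the sweep with probability at most $2^{-\lambda}/16\le1/256$. Otherwise, a completed sweep has $K\ge\bar\kappa\ge\kappa(*,i^\circ)$.

In that case level $\kappa(*,i^\circ)+1$ is available in the confirmation. The test at this level is erroneous with probability at most $2^{-\lambda}\le1/16$. The confirmation tests up to this level have total charge
$$O\Big(\Delta^{-2}\big(\lambda+\log(j+1)+\log(\bar\kappa+2)\big)\Big).\tag{12}$$
Since $H\le N\Delta^{-2}$, we have $2^j\le(B/H)\Delta^{-2}$, and so
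$$j+1\le\big(1+\log(B/H)\big)\big(1+2\log(1/\Delta)\big).$$
Using $\Delta^{-2}\le H$, the charge (12) is $O\big(\Gamma+H\log(1+\log(B/H))\big)=o(1)\cdot B$. It fits in the remaining half of the budget when $c_0$ is large.

The total failure probability in Steps 1–6 is at most $\frac3{16}+\frac1{256}+o(1)$. This is at most $1/4$ for large $c_0$, which proves the claim.

**Sample complexity.** The charge of a reign is at most $2^j$ times its number of duels, so the search has charge at most $2B$. Verification has charge at most $B$. Attempt $j$ therefore makes at most $48B_j$ pulls.

Let $j_0$ be the first $j\ge1$ with $B_j\ge c_0\Gamma$. Since $B_1<12n\lesssim H\lesssim\Gamma$, we have $B_{j_0}\lesssim\Gamma$. Attempts use fresh samples, so the index $J$ of the last attempt satisfies
$$\mathbb P(J\ge j_0+x)\le4^{-x}.\tag{13}$$
Hence PSV halts almost surely, and it is $\delta$-correct by Theorem 1. Furthermore,
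$$\mathbb E[T]\le48\sum_{j<j_0}B_j+48B_{j_0}\sum_{x\ge0}2^x4^{-x}\lesssim\Gamma.$$

**Memory.** Apart from the table, attempt $j$ keeps a constant number of integers, each of $O(\log B_j+\log\lambda)$ bits. In particular, a test needs only a pull counter and the running difference of the rewards.

For $k\ge2$, entry $L_k$ is created only after level $k-1$ has been played, which requires $4^{k-1}\le B_j$. So the table has $O(\log B_j)$ entries. The parameter $t$ in (2) does not decrease while a table exists, so
$$L_k-L_{k-1}\in\{-2,-1,0,1\}\qquad(k\ge2).$$
We store $L_1=j-2$ and two bits for each further entry.

One scan of this encoding recovers any entry and evaluates (3). All entries lie between $-1$ and $\log B_j$, so the sum in (3) is a multiple of $1/B_j$ and can be computed exactly with $O(\log B_j)$ bits.

Thus $M\lesssim\log B_J+\log\lambda$. Finally, $H\le n\Delta^{-2}$ and $\mathrm{Ent}\le\ln n$ imply $\log B_{j_0}+\log\lambda\lesssim M^*$. The bounds on $M$ follow from (13). ∎

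## Appendix D: Proof of Theorem 3

There are fewer than $m=2^{s+1}$ states of length at most $s$. On each relabeling, the policy outputs the best arm while staying within these states with probability at least $1/2-\delta\ge1/4$. Every index is the best arm in some relabeling, and the output is determined by the terminal state. Hence $m\ge n$.

For the second bound, merge all longer states into one absorbing failure state. Each instance then induces a finite Markov chain. Compare the given instance with the one obtained by swapping $*$ and a second-best arm. Let the *target* be the set of terminal states that output the original index $*$. The first chain reaches the target with probability at least $1/4$, and the second with probability at most $\delta$.

All means lie in $[1/4,3/4]$, so corresponding transition probabilities in the two chains are within a factor $\rho=1+4\Delta$ of each other. We show that replacing the transition row $p(v,\cdot)$ of one nonterminal state $v$ changes the probability of reaching the target by a factor of at most $\rho^2$.

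For a chain started at $w$, let $a_w$ be the probability of reaching the target without visiting $v$, and let $c_w$ be the probability of never visiting $v$. Visits at time zero count, so $a_v=c_v=0$. Neither quantity depends on the row of $v$. Decomposing a path at its returns to $v$, the probability of reaching the target from $v$ is
$$f=\frac{\sum_wp(v,w)a_w}{\sum_wp(v,w)c_w},$$
with $f=0$ if the denominator vanishes. The denominator vanishes for both rows or for neither. Replacing the row therefore changes $f$ by a factor of at most $\rho^2$. The same holds for $a_{w_0}+(1-c_{w_0})f$, the probability of reaching the target from the initial state $w_0$.

Replacing the rows one at a time gives $1/4\le\rho^{2m}\delta\le e^{8\Delta m}\delta$. Hence $m\ge\ln(1/(4\delta))/(8\Delta)$. ∎

## References

[1] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *JMLR*, 2006.

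[2] S. Mannor and J. N. Tsitsiklis, "The sample complexity of exploration in the multi-armed bandit problem," *JMLR*, 2004.

[3] Z. Karnin, T. Koren, and O. Somekh, "Almost optimal exploration in multi-armed bandits," *ICML*, 2013.

[4] K. Jamieson, M. Malloy, R. Nowak, and S. Bubeck, "lil' UCB: An optimal exploration algorithm for multi-armed bandits," *COLT*, 2014.

[5] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Ann. Math. Statist.*, 1964.

[6] L. Chen and J. Li, "Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture," *COLT*, 2016.

[7] L. Chen, J. Li, and M. Qiao, "Towards instance optimal bounds for best arm identification," *COLT*, 2017.

[8] J. Yao, J. Zhao, and X. Zhou, "Gap entropy and almost instance-wise optimal best-arm identification," arXiv:2609.13703, 2026.

[9] D. Liau, E. Price, Z. Song, and G. Yang, "Stochastic multi-armed bandits in constant space," *AISTATS*, 2018.

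[10] S. Assadi and C. Wang, "Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits," *STOC*, 2020.

[11] T. Jin, K. Huang, J. Tang, and X. Xiao, "Optimal streaming algorithms for multi-armed bandits," *ICML*, 2021.

[12] S. Assadi and C. Wang, "Single-pass streaming lower bounds for multi-armed bandits exploration with instance-sensitive sample complexity," *NeurIPS*, 2022.

[13] N. Karpov and C. Wang, "Nearly tight bounds for exploration in streaming multi-armed bandits with known optimality gap," *AAAI*, 2025.

[14] R. Huang, Z. Lyu, X. Zhu, and Z. Huang, "Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits," arXiv:2603.13742, 2026.

[15] Z. Karnin, "Verification based solution for structured MAB problems," *NeurIPS*, 2016.

[16] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, 1970.
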